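# Deterministic Dimensionality Reduction for Pairwise Distances in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic Johnson-Lindenstrauss algorithms preserve the norms of a given list of vectors, and so take quadratic time when applied to all distances among $n$ points. For every $c>1$ and $\delta>0$, we compute a scaled $\{-1,0,1\}$ matrix with $O(\ln n)$ rows and distortion $c$ on all pairs, in deterministic time $n^{1+1/c+\delta}\operatorname{poly}(d,\ln\Delta)$. Here $d$ is the dimension and $\Delta$ the aspect ratio. In particular, constant distortion is achievable in time almost linear in the size of the input.

We also give evidence that some such trade-off is necessary. Any deterministic algorithm for linear maps of distortion $c$ yields certificates, verifiable in essentially the same time, that a random instance of the light bulb problem has no correlation noticeably above $(c-1)/(c+1)$. The exponent that hashing attains at this correlation is exactly $1+1/c$.

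## 1 Introduction

Many algorithms for high-dimensional data begin by reducing the dimension. A map $f$ on a finite set $X\subset\mathbb R^d$ has *distortion* at most $c$ if, for some $s>0$, we have $s\|x-y\|\le\|f(x)-f(y)\|\le cs\|x-y\|$ for all $x,y\in X$. The basic tool is the Johnson-Lindenstrauss (J-L) Lemma.

**Lemma 1.1** ([22]). *For any $n$ points in $\mathbb R^d$ and $\varepsilon\in(0,1)$, some linear map into dimension $O(\varepsilon^{-2}\ln n)$ has distortion $1+\varepsilon$.*

A random sparse sign matrix works, and can be applied in nearly linear time [1, 23]. The optimal dimension is also understood [21]. However, a random matrix can fail, and the obvious test for failure examines $n^2$ pairs. We study the cost of producing a map that is certain to work.

**Derandomization for a list of vectors.** Sivakumar [28], Engebretsen, Indyk and O'Donnell [15], and Bhargava and Kosaraju [9] gave deterministic algorithms that preserve the norms of given vectors. Dadush, Guzmán and Olver [13] do this with a sparse matrix, essentially in the time needed to apply it. For distances, the list consists of all $\binom n2$ differences, so these algorithms are a factor $n$ slower than the randomized one. To our knowledge, no almost linear deterministic algorithm was known for any constant distortion.

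**Proximity problems without errors.** Indyk [20] gave a deterministic near neighbor data structure of polynomial size. Ahle [2] and Wei [31] gave Las Vegas structures that match hashing. Deterministic subquadratic algorithms exist for outlier correlations [25] and offline nearest neighbors [4]. None of these works produces a single low-dimensional linear embedding. We borrow from [20, 2, 31] the idea of excluding false negatives by using a whole family of projections.

**The light bulb problem.** This problem, posed by L. Valiant [30], asks for a pair with correlation $\rho$ hidden among $n$ random vectors. Dubiner's hashing algorithm [14] has exponent $2/(1+\rho)$. Fast matrix multiplication gives exponent $2\omega/3$ for every constant $\rho$ [29, 24]; see also [5]. With the recently announced bound $\omega\le9/4$ [27], this improves on hashing for $\rho<1/3$. We are not aware of a published improvement for $\rho$ close to 1, or of an almost linear algorithm for any constant $\rho<1$.

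We use the refutation version of the problem. A *$\rho$-refuter* is a deterministic algorithm that receives $y_1,\dots,y_n,y'_1,\dots,y'_n\in\mathbb R^D$ and a certificate. If some $\langle y_i,y'_j\rangle\ge\rho$, it must reject every certificate. If the vectors are independent $\mathcal N(0,I/D)$, then with probability $1-o(1)$ it must accept some certificate.

**Contributions and techniques.** Our main result is the following. Its hidden constants depend on $c$ and $\delta$, and are large.

**Theorem 1.2.** *Fix $c>1$ and $\delta>0$. Let $X$ be a set of $n$ points in $\mathbb R^d$ with pairwise distances in $[1,\Delta]$, where $\Delta\ge2$. In deterministic time $O(n^{1+1/c+\delta}d^5\ln^2\Delta)$ one can find a matrix $\Pi$ with $O(\ln n)$ rows such that*
$$c^{-1}\|x-y\|^2\le\|\Pi(x-y)\|^2\le c\|x-y\|^2\qquad\forall x,y\in X.$$
*Thus $\Pi$ has distortion at most $c$. Its entries lie in $\{0,\pm s^{-1/2}\}$ for an integer $s=O(\ln n)$.*

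At the price of a larger constant distortion, the dependence on $d$ can be removed. Let $\mathrm{NNZ}(X)$ be the number of nonzero coordinates in $X$.

**Corollary 1.3.** *Fix $\delta\in(0,1/2)$. Given $n$ points with integer coordinates of magnitude at most $U$, where $U\ge2$, a linear map into dimension $O(\ln n)$ with distortion $(1/\delta)^{O(1/\delta)}$ can be found and applied in deterministic time $O(\mathrm{NNZ}(X)^{1+\delta}\ln^2U)$.*

Our second result explains the exponent $1+1/c$.

**Theorem 1.4.** *Let $D$ be a power of two with $m+\ln n=o(D)$. Suppose a deterministic algorithm finds, in time $T$, a linear map into $\mathbb R^m$ of distortion $c$ for any set of at most $3n$ points in $\mathbb Z^D$ of norm $O(D^2)$. Then for every fixed $\rho\in(\frac{c-1}{c+1},1)$ there is a $\rho$-refuter running in time $O(D^2T)+nD^{O(1)}$.*

At $\rho=\frac{c-1}{c+1}$ we have $\frac2{1+\rho}=1+\frac1c$. So any improvement of the exponent in Theorem 1.2 gives a refuter that beats hashing. An almost linear deterministic J-L Lemma would give almost linear refuters for *every* constant $\rho>0$. Section 6.2 gives a similar conclusion for nonlinear embeddings.

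This barrier is conditional. It concerns nondeterministic refutation, whose hardness is not known to follow from hardness of the search problem. We do not claim that our exponent is optimal for small $c$, where matrix multiplication beats hashing.

Our algorithm calls the algorithm of [13] a constant number of times and stacks the resulting matrices. We ensure that each pair is badly distorted in only a small fraction of the calls. There are three ingredients.

- **An estimator over rectangles.** We maintain product sets $A\times B$ of pairs, and our pessimistic estimator has one term per rectangle. Each time a pair is badly distorted, it moves into a smaller rectangle. Once its rectangle has constant size, the pair is preserved explicitly.
- **A covering lemma.** If almost all pairs in a rectangle are preserved, then the badly distorted ones can be covered cheaply by much smaller rectangles. The proof uses the second-order relation between hypercontractivity and maximal correlation, which goes back to Ahlswede and Gács [3]. It takes the place of the clustering in data-dependent hashing [8]. Obtaining partitions by duality from a spectral statement follows [7].
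- **Expander tests.** A matrix that preserves the edges of an expander on $A\times B$ preserves almost all pairs at each scale. Expanders play a related role in [10].

Section 2 collects standard tools, and Section 3 proves the covering lemma. Section 4 develops the estimator. Section 5 gives the algorithm and its running time. Section 6 proves the barrier.

## 2 Notation and Preliminaries

We work in the real model of computation, with unit-cost floor, exponential and logarithm. Vector norms are Euclidean. The *scales* are $1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}$, and a pair $(x,y)$ has scale $r$ if $r/2<\|x-y\|\le r$. The *area* of a rectangle $R=A\times B$ is $|R|=|A||B|$. A matrix $F$ *$\varepsilon$-preserves* $v$ if $\big|\|Fv\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2$.

**Theorem 2.1** ([13, Theorem 1.2 and the discussion after it]). *Let $V\subset\mathbb R^d$ be finite and $m\ge12\ln(2|V|)/\varepsilon^2$, where $1/\varepsilon$ and $\varepsilon m$ are integers. An $m\times d$ matrix with entries in $\{0,\pm(\varepsilon m)^{-1/2}\}$ that $\varepsilon$-preserves all of $V$ can be found in deterministic time $O(m(\mathrm{NNZ}(V)+d))$.*

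**Lemma 2.2.** *For $\varepsilon,\eta\in(0,1/2]$ there is $k=O(\varepsilon^{-2}\ln(1/\eta))$ with the following property. For every $d$ there is an explicit family $(F_\omega)_{\omega\in\Omega}$ of $k\times d$ matrices, with $|\Omega|=O_{\varepsilon,\eta}(d^2)$, such that each vector is $\varepsilon$-preserved by at least a $1-\eta$ fraction of the family.*

*Proof.* First apply a $k_0\times d$ matrix of 4-wise independent signs, divided by $\sqrt{k_0}$. This needs a sample space of size $O((k_0d)^2)$ [6]. The squared length of the image of a unit vector has mean 1 and variance at most $2/k_0$. So $k_0=O(\varepsilon^{-2}\eta^{-1})$ gives error $\varepsilon/3$ with failure probability $\eta/2$. Then apply a normalized uniform $k\times k_0$ sign matrix, which has the same guarantee by [1]. □

**Lemma 2.3** (cf. [11]). *Consider the $k+1$ grids in $\mathbb R^k$ of side $(k+1)t$, shifted by $jt(1,\dots,1)$ for $j=0,\dots,k$. Two points at distance at most $t$ share a cell in one of these grids.*

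*Proof.* Each coordinate separates the two points in at most one grid. □

We use two further facts.

1. For every $t$ there is an explicit 8-regular graph on $t^2$ vertices whose nontrivial normalized eigenvalues are at most $0.9$ in absolute value [18, Section 8]. Its powers have eigenvalue bound $\lambda$ and degree $\lambda^{-O(1)}$.
2. If $g$ is a standard Gaussian vector and $\mathcal S$ is measurable, then [26]
$$\mathbb P(g\in\mathcal S)\cdot\mathbb P(\operatorname{dist}(g,\mathcal S)\ge t)\le e^{-t^2/4}.\tag{2.1}$$

## 3 A Covering Lemma for Distorted Pairs

Fix $1<c_0<c_1$ and $\Lambda\ge1$, and put
$$\beta=1+\frac1{c_0},\qquad\rho=\frac2\beta-1,\qquad\text{so that}\quad\frac{1+\rho}{1-\rho}=c_0.$$
For $z=(z_1,z_2)\in\mathbb R^k\times\mathbb R^k$ let $Q(z)=\|z_2\|^2-\|z_1\|^2$. In our application, $z_1$ is a sketch of a point and $z_2$ is a sketch of its image.

A pair $(z,z')$ is *flagged upward* if
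$$1/4\le\|z-z'\|\le\Lambda\qquad\text{and}\qquad\|z_2-z_2'\|^2\ge c_1\|z_1-z_1'\|^2.$$
It is *flagged downward* if the same holds with the two halves exchanged, and *flagged* in either case.

A distribution $P$ on pairs, with marginals $\mu,\nu$, has *maximal correlation* at most $\rho$ if
$$|\operatorname{Cov}_P(\phi(z),\psi(z'))|\le\rho\sqrt{\operatorname{Var}_\mu\phi\cdot\operatorname{Var}_\nu\psi}$$
for all real functions $\phi,\psi$.

**Lemma 3.1.** *There is $\kappa\in(0,1)$, depending only on $c_0,c_1,\Lambda$, such that the following holds. Let $P$ be a finitely supported distribution on pairs flagged upward, with maximal correlation at most $\rho$. Then under $\mu\times\nu$, with probability at least $\kappa$, we have $Q(z-z')\ge\kappa$ and $\|z-z'\|\le1/\kappa$.*

*Proof.* For a real function $\phi$, let
$$W=\mathbb E_{\mu\times\nu}(\phi(z)-\phi(z'))^2\ \ge\ \operatorname{Var}_\mu\phi+\operatorname{Var}_\nu\phi.$$
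The same expectation under $P$ is $W$ minus twice the covariance. Hence
$$(1-\rho)W\le\mathbb E_P(\phi(z)-\phi(z'))^2\le(1+\rho)W.\tag{3.1}$$

Let $V_i=\mathbb E_{\mu\times\nu}\|z_i-z_i'\|^2$ and $V=V_1+V_2$. Summing (3.1) over coordinates gives $(1+\rho)V_2\ge c_1(1-\rho)V_1$ and $1/32\le V\le\Lambda^2/(1-\rho)$. Therefore
$$\mathbb E_{\mu\times\nu}Q(z-z')=V_2-V_1\ge\frac{c_1-c_0}{32(c_1+c_0)}=:2\kappa_0 .$$

Next take $\phi(z)=\|z-o\|^2$, where $o$ is the mean of $\mu$. Then $\mathbb E_\mu\phi+\mathbb E_\nu\phi=V$. On flagged pairs, $|\phi(z)-\phi(z')|\le\Lambda(\|z-o\|+\|z'-o\|)$. So (3.1) gives $\operatorname{Var}_\mu\phi+\operatorname{Var}_\nu\phi\le2\Lambda^2V/(1-\rho)$, and
$$\mathbb E_{\mu\times\nu}\|z-z'\|^4\le8(\mathbb E_\mu\phi^2+\mathbb E_\nu\phi^2)\le\frac{24\Lambda^4}{(1-\rho)^2}=:C.$$

Since $|Q(z)|\le\|z\|^2$, the Cauchy-Schwarz inequality gives $Q(z-z')\ge\kappa_0$ with probability at least $\kappa_0^2/C$. Also, $\|z-z'\|>1/\kappa$ has probability at most $C\kappa^4$. Any sufficiently small $\kappa$ works. □

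Call a pair *skewed* if $|Q(z-z')|\ge\kappa$ and $\|z-z'\|\le1/\kappa$.

**Lemma 3.2** (Covering Lemma). *Let $\mathcal A,\mathcal B\subset\mathbb R^{2k}$ carry probability measures $w,w'$ that give every point mass at least $1/N$. Let $M\ge1$, and suppose the skewed pairs have $(w\times w')$-measure at most $\kappa/(3M^2)$. Let $\gamma_1,\gamma_2\in(0,1)$ have sum $\beta$. Then the flagged pairs can be covered by nonempty rectangles $\mathcal A_j\times\mathcal B_j$ such that*
$$w(\mathcal A_j)w'(\mathcal B_j)\le\frac1M\quad\text{for all }j,\qquad\sum_jw(\mathcal A_j)^{\gamma_1}w'(\mathcal B_j)^{\gamma_2}\le\frac{12}\kappa(1+\ln N)^3 .$$

*Proof.* Let $P$ be any distribution on pairs flagged upward. We will find a nonempty rectangle of measure at most $1/M$ with
$$P(\mathcal A'\times\mathcal B')\ge\frac{\kappa}{3(1+\ln N)^2}\,w(\mathcal A')^{\gamma_1}w'(\mathcal B')^{\gamma_2}.\tag{3.2}$$
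This suffices. Apply (3.2) repeatedly, with $P$ uniform on the upward pairs not yet covered. The values $P(\mathcal A'\times\mathcal B')$ sum to at most the harmonic number of $N^2$, which is at most $2(1+\ln N)$. Pairs flagged downward are treated symmetrically.

Choose probability measures $\mu$ on $\mathcal A$ and $\nu$ on $\mathcal B$ to maximize
$$J=\sum_{z,z'}P(z,z')f(z)g(z'),\qquad f=(\mu/w)^{\gamma_1},\quad g=(\nu/w')^{\gamma_2}.$$
The choice $\mu=w$, $\nu=w'$ shows that $J\ge1$. Let $P^*(z,z')=P(z,z')f(z)g(z')/J$.

Suppose $\mathbb E_\mu\phi=\mathbb E_\nu\psi=0$. For small $|t|$, the measures $(1+t\phi)\mu$ and $(1+t\psi)\nu$ are feasible, so
$$\mathbb E_{P^*}(1+t\phi)^{\gamma_1}(1+t\psi)^{\gamma_2}\le1 .$$
The first-order term vanishes for all such $\phi,\psi$. Hence $P^*$ has marginals $\mu$ and $\nu$. The second-order term gives
$$2\gamma_1\gamma_2\,\mathbb E_{P^*}\phi\psi\le\gamma_1(1-\gamma_1)\mathbb E_\mu\phi^2+\gamma_2(1-\gamma_2)\mathbb E_\nu\psi^2 .$$
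After rescaling $\phi$ and $\psi$, this bounds the squared maximal correlation of $P^*$ by
$$\frac{(1-\gamma_1)(1-\gamma_2)}{\gamma_1\gamma_2}=1-\frac{\beta-1}{\gamma_1\gamma_2}\le1-\frac{4(\beta-1)}{\beta^2}=\rho^2 .$$
By Lemma 3.1, the skewed pairs have $(\mu\times\nu)$-measure at least $\kappa$.

Let $S=\{\mu>Mw\}$ and $S'=\{\nu>Mw'\}$. Then $\kappa\le\mu(S)+\nu(S')+\kappa/3$, so by symmetry we may assume $\mu(S)\ge\kappa/3$. Note that $w(S)\le1/M$. With $\tilde f=f\cdot1_S$,
$$\frac\kappa3\le J\mu(S)=\sum_{z,z'}P(z,z')\tilde f(z)g(z')=\int_0^N\!\!\int_0^NP\big(\{\tilde f>s\}\times\{g>t\}\big)\,ds\,dt .$$
Markov's inequality gives $w(\tilde f>s)^{\gamma_1}\le\min\{1,1/s\}$, whose integral over $[0,N]$ is $1+\ln N$. The same bound holds for $w'(g>t)^{\gamma_2}$. So one of the nonempty rectangles $\{\tilde f>s\}\times\{g>t\}$ satisfies (3.2). □

## 4 Pessimistic Estimators for All Pairs

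### 4.1 Refinement rounds

Fix a family from Lemma 2.2, and identify $\Omega$ with a cyclic group. A *node* is a rectangle in $X\times X$, together with a scale $r$ and an *offset* $\tau\in\Omega$. Each node has a cost, and our pessimistic estimator is the total cost of all nodes. We begin with one copy of $X\times X$ for every scale and offset.

A *splitting rule* takes a node and a seed $\omega\in\Omega$, and returns subrectangles called its children. They inherit its scale and offset. The rule is *cheap* at a node if, for uniform $\omega$, the expected total cost of the children is at most the cost of the node.

In a *round*, some nodes are declared active. For every $\sigma\in\Omega$, we split each active node using the seed $\tau+\sigma$, where $\tau$ is that node's offset. We keep the $\sigma$ whose children have the least total cost, and add those children. No node is ever removed.

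**Lemma 4.1.** *(i) If the rule is cheap at all active nodes, a round at most doubles the estimator.*

*(ii) Let $\mathcal T$ be a set of rounds, with chosen shifts $\sigma_t$. For each $t\in\mathcal T$, let $\Omega_t$ contain at least half of $\Omega$. Then some offset $\tau$ satisfies $\tau+\sigma_t\in\Omega_t$ for at least half of the $t\in\mathcal T$.*

*Proof.* For (i), average over $\sigma$. For (ii), average over $\tau$. □

Part (ii) holds however the shifts were chosen. This is what protects pairs that the algorithm never examines.

### 4.2 A crude bound on expansion

We first limit the damage that a single matrix can do. The next lemma is a deterministic substitute for the randomized spanners of [17].

**Lemma 4.2.** *For every $\delta>0$ there is $\Gamma\ge1$ such that, in time $O(n^{1+3\delta}d^5\ln^2\Delta)$, one can compute a list $V_0$ with the following property. Every matrix $\Pi$ that $\frac12$-preserves $V_0$ satisfies $\|\Pi(x-y)\|\le\Gamma\|x-y\|$ for all $x,y\in X$.*

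*Proof.* Let $K$ be a large constant. Use Lemma 2.2 with $\varepsilon=1/2$ and $\eta=K^{-5}$, so that $k=O(\ln K)$. Nodes are squares $S\times S$ of cost $|S|^{1+\delta}$, and are active if $|S|\ge2K$. For a node of scale $r$, put $r_0=3(k+1)^{3/2}r$.

*Finding a center.* Given $Z\subseteq X$, start with any $o\in Z$ and $t=\Delta$. While $t\ge4r_0$, replace $o$ by the mean of the points of $Z$ within distance $t+r_0$ of it, if there are any, and halve $t$.

Suppose that nine tenths of $Z$ lie within $r_0$ of some $x^*\in Z$. Then the invariant $\|o-x^*\|\le t$ is maintained. Indeed, all these points enter the mean, and every other point that enters is within $2t+r_0$ of $x^*$. The new error is therefore at most $r_0+t/5\le t/2$. So in this case the final $o$ is within $4r_0$ of $x^*$.

*The rule.* Let $s=|S|$. Partition $S$ according to the cell of $F_\omega x$ in each of the grids of Lemma 2.3, taken with $t=2r$.

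- A part $Z$ with $|Z|\le s/K$ gives the child $Z\times Z$.
- For a larger part $Z$, find its center $o$ and record the vectors $x-o$ for $x\in Z$. The child is $Z'\times Z'$, where $Z'=\{x\in Z:\|x-o\|>5r_0\}$.

If some $Z'$ has more than $s/K$ points, we use a fallback instead. Cut $S$ into at most $4K$ parts of size at most $s/(2K)$, and take the squares of all unions of two parts. This costs at most $8Ks^{1+\delta}$.

*The rule is cheap.* With probability at least $1-10K^{-3}$, the matrix $F_\omega$ fails to preserve at most $s^2/(10K^2)$ ordered pairs. Suppose this happens. Then each large part $Z$ contains a point $x^*$ with at most $s/(10K)\le|Z|/10$ unpreserved partners in $Z$. All other points of $Z$ are within $r_0$ of $x^*$, and hence within $5r_0$ of $o$. So the fallback is not used. For large $K$, the expected cost is thus at most
$$\big((k+1)K^{-\delta}+80K^{-2}\big)s^{1+\delta}\le s^{1+\delta}.$$

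*The list.* Run $2\lceil\log_Kn\rceil$ rounds. Let $V_0$ consist of the vectors recorded for the chosen shifts, together with all differences within inactive nodes.

Take a pair of scale $r$. By Lemma 4.1(ii), for some offset it is preserved by the sketch in at least $\lceil\log_Kn\rceil$ rounds. Follow the smallest node with this scale and offset that contains the pair. In each such round, one of three things holds:

- the node is inactive;
- the pair moves to a child whose side is smaller by a factor $K$;
- both points lie in a large part, and one of them is within $5r_0$ of its center.

The second case cannot hold every time. In the first, the difference of the pair is in $V_0$. In the third, the triangle inequality bounds the image of the difference by $\sqrt2(10r_0+r)$. So $\Gamma=2\sqrt2(10r_0/r+1)$ works.

If $K^\delta\ge4$, the estimator remains $O(n^{1+2\delta}d^2\ln\Delta)$. Each round tries $O(d^2)$ shifts, and a split takes time $O(s(d\ln\Delta+\ln n))$. This gives the running time. □

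### 4.3 Test vectors for a rectangle

**Lemma 4.3.** *Let $\varepsilon\le1/2$ and let $q$ be a positive integer. Given $A\times B$, one can list $(|A|+|B|)\varepsilon^{-O(q)}$ of its pairs with the following property. Suppose $\Pi$ $\varepsilon$-preserves their differences, and let $t>0$. Then at most an $8\cdot4^{-q}$ fraction of the pairs in $A\times B$ have a difference $v$ satisfying*
$$\|v\|,\|\Pi v\|\le t\qquad\text{and}\qquad\big|\|\Pi v\|^2-\|v\|^2\big|\ge6\varepsilon t^2.\tag{4.1}$$

*Proof.* Take an expander with eigenvalue bound $\lambda=(\varepsilon/2)^{2q}$ on $\lceil\sqrt{\max\{|A|,|B|\}}\rceil^2$ vertices. Map its vertices onto $A$, and also onto $B$, as evenly as possible. Each point then receives at least half of its uniform share. List the images of the directed edges.

Consider
$$h(x,y)=\big(e^{-\|x-y\|^2/t^2}-e^{-\|\Pi(x-y)\|^2/t^2}\big)^{2q}.$$
Expanding the power writes $h$ as a combination of Gaussian kernels, with coefficients of total magnitude $4^q$. Each kernel is a Gram matrix of unit vectors. So the averages of $h$ over edges and over independent pairs of vertices differ by at most $4^q\lambda=\varepsilon^{2q}$.

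On edges we have $h\le\varepsilon^{2q}$, because $|e^{-a}-e^{-a'}|\le\varepsilon ae^{-a/2}\le\varepsilon$ whenever $|a-a'|\le\varepsilon a$. Under (4.1), we have $h\ge(6\varepsilon/e)^{2q}\ge(2\varepsilon)^{2q}$. Hence (4.1) holds for at most a $2\cdot4^{-q}$ fraction of the pairs of vertices. Passing to $A\times B$ loses a factor 4. □

### 4.4 The main splitting rule

We fix constants in the following order.

1. Take $1<c_0<c_1<c_2<c$ with $\beta=1+1/c_0\le1+1/c+\delta$.
2. Take $\Gamma$ from Lemma 4.2, put $\Lambda=4\Gamma$, and take $\kappa$ from Lemma 3.1.
3. Take $\varepsilon\le\kappa^3/31$, small in terms of $c_1,c_2$, with $1/\varepsilon$ an integer.
4. Take a new integer $K$, large in terms of all the above, and put $\eta=K^{-5}$.

We use Lemma 2.2 with these $\varepsilon,\eta$, so $k=O(\ln K)$. Vectors are padded with zeros, so that $F_\omega$ applies both to $x$ and to $\Pi x$.

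Let $N_0$ bound the number of points of the lattice $(\varepsilon/\sqrt{2k})\mathbb Z^{2k}$ in a cube of side $(2k+1)\Lambda$, and put $N=N_0/\eta$. Then $\ln N=O(\ln K\ln\ln K)$.

**The cost.** The natural cost of an $a\times b$ rectangle is $\max\{a^{\beta-1}b,\,ab^{\beta-1}\}$. We smooth this maximum. With $\theta=(1+\ln N)^2$, put
$$\Psi_0(a,b)=\Big((a^{\beta-1}b)^{1/\theta}+(ab^{\beta-1})^{1/\theta}\Big)^{\theta},\qquad\Psi(a,b)=(ab)^\delta\,\Psi_0(a,b).$$
The cost of $R=A\times B$ is $\Psi(R)=\Psi(|A|,|B|)$. For nonempty $R$ it is at least $\max\{|A|,|B|\}$. The function $\Psi_0$ is increasing and homogeneous of degree $\beta<2$.

**Lemma 4.4.** *(i) If $\sum_ja_j\le a$ and $\sum_jb_j\le b$, then $\sum_j\Psi_0(a_j,b_j)\le\Psi_0(a,b)$.*

*(ii) For all $a,b>0$ there are $\gamma_1,\gamma_2\in(0,1)$ with sum $\beta$ such that*
$$\Psi_0(ua,vb)\le2u^{\gamma_1}v^{\gamma_2}\Psi_0(a,b)\qquad\forall u,v\in[1/N,1].$$

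*Proof.* The function $(s^{1/\theta}+t^{1/\theta})^\theta$ is concave and homogeneous of degree one, and hence superadditive. Also $\sum_ja_j^{\beta-1}b_j\le a^{\beta-1}b$, and symmetrically. This gives (i).

For (ii), let $\xi_1=(\beta-1)\ln u+\ln v$ and $\xi_2=\ln u+(\beta-1)\ln v$, so that $|\xi_1-\xi_2|\le\ln N$. For some $p\in(0,1)$ depending only on $a,b$,
$$\frac{\Psi_0(ua,vb)}{\Psi_0(a,b)}=\big(pe^{\xi_1/\theta}+(1-p)e^{\xi_2/\theta}\big)^\theta\le\exp\Big(p\xi_1+(1-p)\xi_2+\frac{\ln^2N}{8\theta}\Big),$$
by Hoeffding's lemma. Take $\gamma_1=p(\beta-1)+1-p$ and $\gamma_2=\beta-\gamma_1$. □

**The rule.** Let $\Pi$ be a matrix that expands no pair of $X$ by more than $\Gamma$. Let $R=A\times B$ be a node of scale $r$ with $|R|\ge K^2$. For a seed $\omega$, let $z(x)$ be the vector $(F_\omega x,F_\omega\Pi x)/r$ rounded to the lattice above. Rounding changes each difference by at most $\varepsilon$. A pair $(x,y)$ is called flagged, or skewed, if $(z(x),z(y))$ is.

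Use the $2k+1$ grids of Lemma 2.3 with $t=\Lambda$. Each cell determines a subrectangle of $R$.

- If this subrectangle is nonempty and has area at most $|R|/K$, it is a child.
- If it is larger, we find the cheapest cover of its flagged pairs by rectangles of area at most $|R|/K$ whose sides are unions of fibers of $z$. These rectangles are children. A cell contains at most $N_0$ fibers, so exhaustive search takes constant time.

If some cover does not exist, or the total cost exceeds $\Psi(R)/2$, we use a fallback instead. It cuts the longer side of $R$ into at most $2K$ pieces, each at most a $1/K$ fraction of that side. This costs at most $2K\Psi(R)$.

In both cases, every flagged pair lies in a child, and every child has area at most $|R|/K$.

We say that $\Pi$ *violates* a pair with difference $v\ne0$ if $\|\Pi v\|^2/\|v\|^2\notin[1/c_2,c_2]$. A pair in $R$ is *suspect* if it satisfies (4.1) with $t=2r/\kappa$. A seed is *accurate* for a pair if $F_\omega$ $\varepsilon$-preserves both $v$ and $\Pi v$. At least a $1-2\eta$ fraction of the seeds are accurate for any given pair.

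**Lemma 4.5.** *(i) If a pair in $R$ has scale $r$ and is violated, and the seed is accurate for it, then it lies in a child.*

*(ii) If at most an $\eta$ fraction of the pairs in $R$ are suspect, the rule is cheap at $R$.*

*Proof of (i).* Let $p\ge p'$ be the norms of the two halves of $(F_\omega v,F_\omega\Pi v)/r$. Then $1/3\le p\le\sqrt2\,\Gamma$ and $p^2\ge c_2\frac{1-\varepsilon}{1+\varepsilon}p'^2$. Rounding changes each norm by at most $\varepsilon$. As $\varepsilon$ is small in terms of $c_1<c_2$, the pair is flagged.

*Proof of (ii).* Consider a skewed pair for which the seed is accurate. Then
$$\frac{\|v\|^2+\|\Pi v\|^2}{r^2}\le\frac{(1/\kappa+\varepsilon)^2}{1-\varepsilon}\le\frac4{\kappa^2}.$$
Rounding changes $Q$ by at most $3\varepsilon/\kappa$, and sketching changes it by at most $4\varepsilon/\kappa^2$. Hence
$$\frac{\big|\|\Pi v\|^2-\|v\|^2\big|}{r^2}\ge\kappa-\frac{7\varepsilon}{\kappa^2}\ge\frac{24\varepsilon}{\kappa^2},$$
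and the pair is suspect. The expected fraction of skewed pairs is therefore at most $3\eta$. With probability at least $1-1/(4K)$, this fraction is at most $12K\eta$. We show that the fallback is not used in that event.

Consider a cell whose subrectangle has sides of sizes $a',b'$, with $a'b'>|R|/K$. At most a $12K^2\eta$ fraction of its pairs are skewed. Let $\mathcal A,\mathcal B$ be the sets of values of $z$ on its two sides. On each set, mix the empirical distribution, with weight $1-\eta$, and the uniform distribution, with weight $\eta$. Call the results $w$ and $w'$.

All masses are at least $1/N$. For large $K$, the skewed pairs have measure at most $14K^2\eta\le\kappa/(48K^2)$. So Lemma 3.2 applies with $M=4K$, and with the exponents that Lemma 4.4(ii) gives for $(a',b')$.

A rectangle of the resulting cover, with side measures $u$ and $u'$, has sides of at most $2ua'$ and $2u'b'$ points. Its area is thus at most $|R|/K$. Its $\Psi_0$-value is at most $8u^{\gamma_1}u'^{\gamma_2}\Psi_0(a',b')$. The whole cover therefore has $\Psi_0$-value at most
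$$\frac{96}\kappa(1+\ln N)^3\,\Psi_0(a',b').$$
This bound also holds trivially for the cells of small area.

Sum over the cells by Lemma 4.4(i), and then over the grids. Since all areas are at most $|R|/K$, the total cost is at most
$$K^{-\delta}(2k+1)\frac{96}\kappa(1+\ln N)^3\,\Psi(R).$$
This is at most $\Psi(R)/2$ for large $K$, because $k$ and $\ln N$ are polylogarithmic in $K$. So the fallback has probability at most $1/(4K)$, and the expected cost is at most $\Psi(R)/2+2K\Psi(R)/(4K)=\Psi(R)$. □

## 5 Efficient Computation of the Embedding

### 5.1 The algorithm

We may assume $d,\ln\Delta\le n$. Otherwise, applying Theorem 2.1 to all differences is already fast enough. Compute $V_0$ by Lemma 4.2, and fix $m=O(\ln n)$ large enough for Theorem 2.1 to handle $n^2+|V_0|$ vectors.

The algorithm has $L$ phases of $\ell$ rounds each, where
$$\ell=\lceil\delta'\log_Kn\rceil,\qquad q=\lceil\log_4(8K^{\ell+5})\rceil,\qquad H=\lceil4/\delta'\rceil,\qquad L=C_1H.$$
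We choose $\delta'\le1$ to be a small multiple of $\delta/\ln(1/\varepsilon)$, so that the factor $\varepsilon^{-O(q)}$ in Lemma 4.3 is $O(n^\delta)$. We choose the integer $C_1$ so that
$$c_2+\Gamma^2/C_1\le c\qquad\text{and}\qquad(1-1/C_1)/c_2\ge1/c.\tag{5.1}$$
Neither $\delta'$ nor $C_1$ depends on $K$.

The *anchor* of a node is its most recent ancestor, possibly itself, that existed at the start of the current phase.

**Algorithm 1** (Deterministic embedding for all pairs)

1. Create one node $X\times X$ for every scale and offset.
2. For $j=1,\dots,L$:
   - (a) Form a list consisting of $V_0$, the differences given by Lemma 4.3 for every node, and all differences in nodes of area less than $K^2$. Remove repeated pairs.
   - (b) Apply Theorem 2.1 to this list, obtaining $\Pi_j$.
   - (c) Run $\ell$ rounds, using the rule of Section 4.4 with $\Pi=\Pi_j$. A node is active if its area is at least $K^2$, and also at least $K^{-\ell}$ times the area of its anchor.
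3. Return $\Pi_1,\dots,\Pi_L$ stacked vertically and divided by $\sqrt L$.

**Lemma 5.1.** *Every pair is violated by at most $H$ of the matrices $\Pi_j$.*

*Proof.* Take a pair of scale $r$ that is violated at least $H$ times, and consider the first $H$ phases in which this happens. They contain $H\ell\ge4\log_Kn$ rounds. By Lemma 4.1(ii), there is an offset whose seed is accurate for the pair in at least $2\log_Kn$ of these rounds.

Consider the least area of a node that has this scale and offset and contains the pair. Suppose it is still at least $K^2$ at the end of these phases.

Take one of the $H$ phases, and suppose it has $i\le\ell$ accurate rounds. Start from a node of least area at the beginning of the phase. In each accurate round, if the current node is active, pass to a child containing the pair, using Lemma 4.5(i). If it is not active, the area has already dropped by a factor $K^\ell$. Either way, the least area drops by a factor of at least $K^i$ during the phase.

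Over all $H$ phases it drops by a factor of at least $n^2$, which is a contradiction. So the pair lies in a node of area less than $K^2$. Every later $\Pi_j$ therefore $\varepsilon$-preserves it, and does not violate it. □

*Proof of Theorem 1.2.* Let $v$ be a nonzero difference. Each ratio $\|\Pi_jv\|^2/\|v\|^2$ lies in $[0,\Gamma^2]$, by Lemma 4.2. All but $H$ of them lie in $[1/c_2,c_2]$, by Lemma 5.1. By (5.1), their average lies in $[1/c,c]$. The entries of the output have the stated form, with $s=L\varepsilon m$.

We now bound the running time. Apply Lemma 4.3 to the anchor of an active node. It shows that at most an $8\cdot4^{-q}K^\ell\le\eta$ fraction of the pairs in that node are suspect. So the rule is cheap at every active node, and each round at most doubles the estimator.

There are $L\ell\le5C_1\log_Kn+O(1)$ rounds. If $K\ge2^{5C_1/\delta}$, the estimator is therefore always at most
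$$\Phi=O\big(n^{\beta+3\delta}\,|\Omega|\ln\Delta\big),\qquad\text{where }|\Omega|=O((d+m)^2).$$

The sides of all nodes have total size at most $2\Phi$. All sketches for a phase can be computed in time $O(|\Omega|n(d+m))$. A round then takes time $O(|\Omega|\Phi\ln n)$. A call to Theorem 2.1 takes time $O(md(n^\delta\Phi+|V_0|))$. Together with Lemma 4.2, the total is $O(n^{\beta+5\delta}d^5\ln^2\Delta)$. Since $\beta\le1+1/c+\delta$, replacing $\delta$ by $\delta/6$ finishes the proof. □

### 5.2 Sparse inputs in any dimension

*Proof of Corollary 1.3.* Write $Z=\mathrm{NNZ}(X)$, which we may assume is large in terms of $\delta$. After deleting unused coordinates, $d\le Z$ and $n\le Z+1$. Put $B=\lceil Z^{\delta/20}\rceil$ and $c=4/\delta$.

Partition the coordinates into $\lceil d/B\rceil$ blocks of size at most $B$. In each block, apply Theorem 1.2, with $\delta/4$ in place of $\delta$, to the distinct restrictions of the points together with the origin. The number of such points is at most one more than the number of nonzero entries in the block. So the total time is $O(Z^{1+\delta/2}B^5\ln^2(UZ))$.

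Each resulting matrix is a multiple of an integer matrix. Multiply these integer matrices by integers of size $O(\sqrt{\ln n})$, so that their scalings agree within a factor 2. Squared distances add over the blocks, so the direct sum has distortion at most $2c$.

This step keeps the coordinates integral and adds $O(\ln Z)$ bits to each. It multiplies the number of nonzero entries by $O(\ln n)$. If $d>B$, it divides the dimension by $\Omega(B/\ln n)$. After $O(1/\delta)$ repetitions there is a single block, and one more step gives dimension $O(\ln n)$. The total distortion is $(2c)^{O(1/\delta)}$. □

## 6 A Barrier to Faster Derandomization

An embedding has a much shorter description than its input, so some output is shared by a set of inputs of non-negligible measure. By concentration, a random input is close to that set, and a nearby member serves as a certificate. The use of a popular output comes from lower bounds for instance compression [16]. Related connections between derandomization and nondeterminism are known for range avoidance [19, 12].

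Throughout, $\varepsilon>0$ is a small constant depending on $c$ and $\rho$. We run the assumed algorithm on points of the lattice $D^{-2}\mathbb Z^D$, after scaling them by $D^2$.

### 6.1 Linear maps

*Proof of Theorem 1.4.* Let $\mathcal O$ consist of the $D^2$ matrices $\operatorname{Diag}(h)C^i$, where $h$ is a row of a Hadamard matrix, $C$ is the cyclic shift, and $0\le i<D$. Averaging first over $h$ and then over $i$ shows that, if $\|\Pi_0\|_F^2=D$, then
$$\mathbb E_{O\in\mathcal O}\|\Pi_0Ov\|^2=\|v\|^2\qquad\forall v.\tag{6.1}$$

*The refuter.* The certificate contains an $m\times D$ matrix $\Pi_0$ with $\|\Pi_0\|_F^2=D$. Let $P$ be the projection onto its row space, and let $J=I-2P$. Then $J$ is orthogonal and $\Pi_0J=-\Pi_0$.

For every $O\in\mathcal O$, the certificate also contains lattice points $x_1,\dots,x_n,x_1',\dots,x_n'$ of norm at most 3. The refuter makes the following checks for every $O$.

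1. Every input vector $y$ satisfies $|\|y\|-1|\le\varepsilon$ and $\|POy\|\le\varepsilon$.
2. On the set $\{x_i\}\cup\{x_j'\}\cup\{-x_j'\}$, the algorithm returns a matrix $\Pi$ which, after scaling to $\|\Pi\|_F^2=D$, satisfies $\|\Pi-\Pi_0\|_F\le\varepsilon$.
3. With at most $D^5$ exceptions, $\|x_i-Oy_i\|\le\varepsilon/\sqrt D$ and $\|x_j'-JOy_j'\|\le\varepsilon/\sqrt D$.
4. Every product $\langle y_i,y_j'\rangle$ involving an exceptional vector is less than $\rho$.

This takes time $O(D^2T)+nD^{O(1)}$.

*Soundness.* Suppose all checks pass but $\langle y_i,y_j'\rangle\ge\rho$. Then neither vector is ever exceptional. Let $v_\pm=y_i\pm y_j'$. Choose $c'$ with $c<c'<\frac{1+\rho}{1-\rho}$, and put $g=(1+c')\rho-(c'-1)>0$. For small $\varepsilon$, check 1 gives
$$\|v_+\|^2\ge c'\|v_-\|^2+g.$$
By (6.1), some $O$ satisfies $\|\Pi_0Ov_+\|^2\ge c'\|\Pi_0Ov_-\|^2+g$. Put $g'=\sqrt{g(1-c/c')}$. By the Cauchy-Schwarz inequality,
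$$\|v_+\|\ge\sqrt c\,\|v_-\|+g',\qquad\|\Pi_0Ov_+\|\ge\sqrt c\,\|\Pi_0Ov_-\|+g'.\tag{6.2}$$

For this $O$, the vectors $p_\pm=x_i\pm x_j'$ are differences of points given to the algorithm. Since $Jy=y-2Py$ and $\Pi_0J=-\Pi_0$, checks 1–3 give
$$\|p_\pm-Ov_\pm\|\le4\varepsilon,\qquad\|\Pi p_\pm-\Pi_0Ov_\mp\|\le8\varepsilon.$$
Note that the signs are exchanged in the second bound. For small $\varepsilon$, (6.2) now gives
$$\|p_+\|>\sqrt c\,\|p_-\|\qquad\text{and}\qquad\|\Pi p_-\|>\sqrt c\,\|\Pi p_+\|.$$
So $\Pi$ has distortion greater than $c$, a contradiction.

*Completeness.* Draw $2n$ independent $\mathcal N(0,I/D)$ vectors, round them to the lattice, and run the algorithm as in check 2. With probability at least $1/2$, all norms lie in $[1/2,2]$. The sphere $\|\Pi\|_F^2=D$ has an $\varepsilon$-net of size at most $(3\sqrt D/\varepsilon)^{mD}\le e^{D^3}$. So for some fixed $\Pi_0$, check 2 passes on a set $\mathcal S$ of such inputs that has measure at least $e^{-D^3}/2$.

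Use this $\Pi_0$ in the certificate. Check 1 passes with probability $1-o(1)$, because $m+\ln n=o(D)$.

For each $O$, the tuple $\big((Oy_i)_i,(JOy_j')_j\big)$ is again Gaussian. Apply (2.1) with $t=D^2$, and take a union bound over $\mathcal O$. With probability $1-o(1)$, each of these tuples is within Euclidean distance $D^{3/2}$ of a member of $\mathcal S$. At most $4D^4/\varepsilon^2\le D^5$ of its vectors move by more than $\varepsilon/(2\sqrt D)$. Rounding adds at most $D^{-3/2}$ to each distance, so the rounded members pass checks 2 and 3.

Finally, with probability $1-o(1)$ no pair has inner product at least $\rho$, so check 4 passes. □

The theorem also applies to Las Vegas algorithms with expected time $T$. Stop the algorithm after $4T$ steps and include its coin tosses in the certificate. The lower bound on the measure of $\mathcal S$ changes by a constant factor.

### 6.2 Nonlinear maps

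**Proposition 6.1.** *Let $D,m$ be as in Theorem 1.4, and let $\beta>1$. Suppose a deterministic algorithm maps any $s\le2n$ points of the same kind into $\mathbb R^m$ with distortion $c$, not necessarily linearly, in time $s^\beta D^{O(1)}$. Then for every fixed $\rho\in(1-c^{-4},1)$ there is a $\rho$-refuter running in time $n^\beta D^{O(1)}$, given advice that depends only on $n$.*

*Proof.* Choose $\xi$ with $1/\xi$ an integer and $2\xi^{\beta-1}\le1/2$. We treat $s\times s$ subinstances, where $s\le n$ is a power of $1/\xi$. A constant number of them cover the input.

Normalize each output by translating and scaling, so that its first point is 0 and its second has norm 1. On $2s$ rounded Gaussian points, with probability at least $1/2$, all norms are at most 2 and all distances are $\sqrt2\pm\varepsilon$. The normalized output then has all distances in $[1/c-O(\varepsilon),2c]$.

The ball of radius $2c$ in $\mathbb R^m$ has an $\varepsilon$-net of size $e^{O(m)}$. So some configuration $f_s$ is pointwise within $\varepsilon$ of the output on a set $\mathcal S_s$ of such inputs, of measure $e^{-O(sm)}$. The advice consists of the configurations $f_s$. Their distances are at least $1/c-O(\varepsilon)$.

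The refuter first checks that all input norms are at most $1+\varepsilon$. For a subinstance, it receives $2s$ lattice points of norm at most 3. It checks that the first two are at distance at least $\sqrt2-\varepsilon$, and that the normalized output on these points is within $\varepsilon$ of $f_s$. As the distortion is at most $c$, all distances among these points are then at least $\sqrt2/c^2-O(\varepsilon)$.

It also checks that all but $\xi s$ of the points are within $\varepsilon$ of the corresponding input vectors. This excludes correlation $\rho$ between non-exceptional vectors. The remaining pairs are covered by $2/\xi$ subinstances of side $\xi s$, which are handled recursively. Subinstances of side 1 are checked directly. The bound on the work at each level is at most half of that at the level above, which gives the running time.

By (2.1), a fixed subinstance is farther than $\frac\varepsilon2\sqrt{\xi s}$ from $\mathcal S_s$ with probability at most $e^{O(sm)-\Omega(sD)}$. There are at most $n^{2s}$ subinstances of side $s$. Since $m+\ln n=o(D)$, with probability $1-o(1)$ every subinstance of every size has a valid certificate. □

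As $c\to1$, the threshold $1-c^{-4}$ tends to 0. So even a nonlinear almost linear derandomization of Lemma 1.1 would give nonuniform refuters with exponent arbitrarily close to 1, at every constant correlation.
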